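# WHICH SEPARATOR DOES BACKPROPAGATION FIND?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sigmoidal neuron trained by continuous gradient descent on a threshold LMS error converges to a separating weight vector whenever one exists. We ask how accurately this vector can be predicted from the data in polynomial time, for a tanh neuron started at zero. The answer consists of two sharp thresholds. The maximal margin vector is always within $45^\circ$ of the learned vector, and unless P = PSPACE no polynomial-time algorithm guarantees any smaller fixed angle. The label given to a new point can be computed in polynomial time if the point is at least $30^\circ$ away from the learned hyperplane, and computing it is PSPACE-hard for every smaller fixed angle. The lower bounds hold for data that the normalized perceptron rule separates in polynomially many steps. We also compare with linear activations, for which any fixed accuracy is attainable in polynomial time.

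## 1 Introduction

This paper concerns the weights produced by backpropagation in a net with no hidden neurons. We use the *threshold* LMS error, which does not charge for outputs beyond their targets. It was proved in (Sontag & Sussmann, 1991) that, for linearly separable data, every gradient trajectory of this error converges to a vector of zero error. Such vectors form an unbounded polyhedron, and the theorem does not say which of them is reached. That choice determines how the net classifies new inputs.

For some other errors the choice is understood. Linear least squares, started at zero, finds the solution of least norm. The logistic loss finds the direction of maximal margin (Soudry, Hoffer, Nacson, Gunasekar, & Srebro, 2018). In both cases the result of training can be computed in polynomial time, with no need to follow the trajectory. We ask how much of this survives for threshold LMS: *how closely can an efficient algorithm, of any kind, predict the separator that backpropagation will find?*

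We answer the question for the tanh neuron with zero initial weights. For the direction of the weights, the best possible guarantee is $45^\circ$, unless P = PSPACE, and the maximal margin vector achieves it. For the label of a given point the threshold is $30^\circ$, and it is achieved by a different rule. Both algorithms use only the Lyapunov inequality in the proof of Sontag and Sussmann. The main work is to show that no further information about the dynamics can improve their guarantees.

Section 2 recalls that inequality and explains informally where the two angles come from. Section 3 states the theorems and reduces them to a single construction. Section 4 treats linear activations and discusses earlier work, and Section 5 carries out the construction.

## 2 Maximal Margin Versus Gradient Descent

The data are rational vectors $w^1,\dots,w^m$, written in binary and possibly repeated, with labels $\epsilon_i=\pm1$. We append a bias coordinate and absorb the label, writing $v^i:=\epsilon_i(w^i,1)$. The data are always assumed to be linearly separable, so that
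$$Z:=\{z\mid \langle v^i,z\rangle\ge 1\text{ for all } i\}$$
is nonempty. The point $x^*$ of least norm in $Z$ is the *maximal margin vector*. It can be found exactly in polynomial time, as can the solution of any rational convex quadratic program (Kozlov, Tarasov, & Khachiyan, 1979).

Fix target values $\pm\beta$, with $0<\beta<1$, and write $a_+:=\max\{a,0\}$. The threshold LMS error is
$$E^*(x)=\sum_{i=1}^m\big(\beta-\tanh\langle v^i,x\rangle\big)_+^2 .$$
We measure weights in units of $b:=\tanh^{-1}\beta$ and rescale time. The gradient equation then becomes
$$\dot x=\sum_{i=1}^m g(\langle v^i,x\rangle)\,v^i,\qquad x(0)=0, \tag{1}$$
where $g(a):=\frac12(\beta-\tanh ba)_+\,\mathrm{sech}^2\, ba$. The function $g$ is globally Lipschitz, vanishes on $[1,\infty)$, and satisfies $0<g\le1$ elsewhere. Its left derivative at $1$ is nonzero, and $g'/g\to2b$ at $-\infty$. So there is a $c>0$ with
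$$g(a)\ge c(1-a)\qquad\text{for } -1\le a\le 1, \tag{2}$$
$$g(a-s)\le e^{-cs}g(a)\qquad\text{for } a\le -1/c,\ s\ge0. \tag{3}$$
No other property of tanh will be used.

By Theorem 1 of (Sontag & Sussmann, 1991), the solution of (1) exists for all $t\ge0$ and converges to a point $\tilde x\in Z$. We call $\tilde x$ the *learned vector*. Their proof rests on the fact that, for each $z\in Z$,
$$\frac{d}{dt}\,\frac12\|x-z\|^2=\sum_i g(\langle v^i,x\rangle)\,\big(\langle v^i,x\rangle-\langle v^i,z\rangle\big)\le 0. \tag{4}$$
The inequality is strict at $t=0$. Hence $\|\tilde x-z\|<\|z\|$, that is,
$$\boxed{\ \|\tilde x\|^2<2\langle\tilde x,z\rangle\quad\text{for all } z\in Z.\ } \tag{5}$$

The rest of this section is informal. If two points of $Z$ both have property (5), the segment joining them is the shortest side of the triangle that they form with the origin. They are therefore less than $60^\circ$ apart. An extreme configuration is
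$$e_0+e_1,\ \dots,\ e_0+e_k,$$
with $e_0,\dots,e_k$ orthonormal. For large $k$, no direction is much closer than $45^\circ$ to all of these vectors. The first two give opposite labels to $e_1-e_2$, which lies $30^\circ$ away from each of their hyperplanes. So we would like data for which any of these vectors might be the one learned.

Inequality (4) leaves little room for this. A path from $0$ to $e_0+e_J$ has to keep a constant distance from each of the other candidates. The quarter circle centered at $e_0$ does so, and it can be approximated by many short projections onto half-spaces.

Saturation makes the neuron perform these projections in order. By (3), when all violated constraints are badly violated, the *least* violated one exerts almost all the force. Saturation also makes the initial tie among the $k$ quarter circles unstable, so that an exponentially small signal can decide it. We will produce that signal from a long computation carried out in weights of negligible size.

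## 3 Two Prediction Problems

**Definition 3.1** The *label* of a test point $w$ is the sign of $\langle v,\tilde x\rangle$, where $v=(w,1)$. Its *clearance* is the angle $\phi\in[0^\circ,90^\circ]$ between $v$ and the hyperplane $\tilde x^\perp$, so that $|\langle v,\tilde x\rangle|=\|v\|\,\|\tilde x\|\sin\phi$. □

Our main results are the following two theorems.

**Theorem 1** *(a) The angle between $x^*$ and $\tilde x$ is less than $45^\circ$.*

*(b) Fix $\phi<45^\circ$. If a polynomial-time algorithm computes, from any separable data, a nonzero vector within angle $\phi$ of $\tilde x$, then* P = PSPACE.

**Theorem 2** *Fix $\phi\in(0^\circ,90^\circ]$. Consider the problem of computing the label of a rational test point, given separable data and the promise that its clearance is at least $\phi$.*

*(a) If $\phi\ge30^\circ$, the problem is solvable in polynomial time.*

*(b) If $\phi<30^\circ$, the problem is* PSPACE*-hard.*

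By a *formula* we mean a closed quantified Boolean formula. Deciding the truth of a formula is PSPACE-complete (Stockmeyer & Meyer, 1973). Both lower bounds come from the next result, which is proved in Section 5. Here $e_0,\dots,e_k$ are the first $k+1$ coordinate vectors.

**Theorem 3** *Fix $k\ge2$ and $\eta>0$. There is a polynomial-time algorithm that takes formulas $G_1,\dots,G_k$ and produces separable data such that, if $G_J$ is the only true formula,*
$$\|\tilde x-(e_0+e_J)\|\le\eta .$$
*The unit vectors $v^i/\|v^i\|$ are separable with a margin that is at least inverse polynomial in the input length.*

By the classical mistake bound, the perceptron rule applied to these unit vectors makes only polynomially many corrections.

### 3.1 Predicting the Direction

*Proof of Theorem 1.* Since $x^*$ is the projection of $0$ on $Z$, we have $\langle\tilde x,x^*\rangle\ge\|x^*\|^2$. By (5), also $\langle\tilde x,x^*\rangle>\frac12\|\tilde x\|^2$. The product of these inequalities gives (a).

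For (b), pick $\phi<\phi'<45^\circ$ and $k$ with $1+1/k<2\cos^2\phi'$. Given formulas $G_1,\dots,G_k$ of which only $G_J$ is true, run the assumed algorithm on the data of Theorem 3. If $\eta$ is small, its output $z$ is within angle $\phi'$ of $e_0+e_J$. Let $j\in\{1,\dots,k\}$ minimize $z_j$. Then
$$\langle z,e_0+e_j\rangle\le\Big\langle z,\,e_0+\frac1k\sum_{i=1}^k e_i\Big\rangle\le\sqrt{1+1/k}\,\|z\|<\sqrt2\,\|z\|\cos\phi'\le\langle z,e_0+e_J\rangle ,$$
so $j\neq J$. Thus, *among $k$ formulas of which exactly one is true, we can find a false one in polynomial time.*

This implies P = PSPACE by a pruning argument from the theory of bounded queries (Ogihara, 1995; Amir, Beigel, & Gasarch, 2003). We include the argument.

First, given any formulas $F_1,\dots,F_r$, we can list fewer than $k$ strings, one of which is their vector of truth values. To do so, extend the candidate strings one bit at a time. Whenever there are $k$ distinct candidates $s_1,\dots,s_k$, let $G_j$ assert that $s_j$ is correct, for $j<k$, and let $G_k$ assert that none of these is correct. Exactly one $G_j$ is true. If $G_j$ is false then $s_j$ is wrong, and we discard it.

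Two formulas that receive the same bit in every string of the final list have the same truth value. So we can divide any collection of formulas into at most $2^k$ classes, with constant truth value on each class.

Now take a formula in prenex form and substitute values for its variables, one variable at a time. At each level, form the two children of every retained formula, divide them into classes, and retain one formula from each class. There are at most $2^k$ retained formulas per level. Those at the last level can be evaluated directly, and their values propagate back to the root. ∎

**Corollary 3.2** One has $\|x^*-\tilde x\|<\|\tilde x\|/\sqrt2$. Unless P = PSPACE, no polynomial-time algorithm approximates $\tilde x$ with a smaller constant relative error.

*Proof.* The projection property and (5) give
$$\|\tilde x\|^2\ge\|x^*\|^2+\|\tilde x-x^*\|^2>2\|\tilde x-x^*\|^2 .$$
A relative error of $\sin\phi$ gives an angle of at most $\phi$, so the second claim follows from Theorem 1. ∎

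### 3.2 Predicting a Label

Theorem 1 shows that $x^*$ gives the right label at clearance $45^\circ$. To reach $30^\circ$, we grow two balls, tangent to each other at the origin, and see which one meets $Z$ first.

*Proof of Theorem 2.* Let $v=(w,1)$ and
$$B_\pm(r):=\{z\mid \|z\mp rv\|\le r\|v\|\}.$$
These balls increase with $r$. Let $r_\pm\in(0,\infty]$ be the least $r$ for which $B_\pm(r)$ meets $Z$.

Suppose that $\langle v,\tilde x\rangle\ge\frac12\|v\|\,\|\tilde x\|$, and put $r:=\|\tilde x\|/\|v\|$. Then $\|\tilde x\|^2\le2r\langle v,\tilde x\rangle$, which says that $\tilde x\in B_+(r)$. Every $z\in B_-(r)$ satisfies
$$\langle\tilde x,z\rangle\le-r\langle\tilde x,v\rangle+r\|v\|\,\|\tilde x\|\le\tfrac12\|\tilde x\|^2,$$
so $z\notin Z$ by (5). Hence $r_+<r_-$. In the same way, a negative label with clearance at least $30^\circ$ gives $r_-<r_+$.

It remains to compare these two numbers. For rational $r$, a quadratic program decides whether $B_\pm(r)$ meets $Z$. If $r_\pm$ is finite, it solves
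$$\mathrm{dist}(\pm rv,\mathcal A)^2=r^2\|v\|^2,$$
where $\mathcal A$ is the affine space defined by the constraints that are tight at the point of contact. This equation has degree at most two and rational coefficients of polynomial length. It is nontrivial because $0\notin\mathcal A$.

By the usual bounds on roots, there is a polynomial $Q$ in the input length such that finite values of $r_\pm$ are at most $2^Q$, and distinct values differ by at least $2^{-Q}$. Bisection therefore finds, in polynomial time, an $r$ for which exactly one ball meets $Z$. This proves (a).

For (b), apply Theorem 3 with $k=2$, $G_1=G$ and $G_2=\neg G$, and take $w=S(e_1-e_2)$. If $\eta$ is a small constant and $S$ a large one, the clearance exceeds $\phi$, and the label is positive exactly when $G$ is true. ∎

## 4 Remarks

The two upper bounds use only (5), so they hold for every activation covered by the theorem of Sontag and Sussmann, provided that the zero set of the error is $Z$. The lower bounds depend on the activation. For the linear one the error is convex, and no positive threshold remains.

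**Proposition 4.1** If $g(a)=(1-a)_+$ in (1), then $\tilde x$ can be computed with relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.

*Proof.* Now (1) is the gradient equation of $E(x)=\frac12\sum_i(1-\langle v^i,x\rangle)_+^2$. Fix a small rational $\gamma>0$, and take implicit Euler steps
$$x_j=x_{j-1}-\tau_j\nabla E(x_j),\qquad x_0=0,\quad \tau_1=\gamma\|x^*\|^2/m,\quad\tau_{j+1}=(1+\gamma)\tau_j .$$
Each step is a convex quadratic program. Write $E_j:=E(x_j)$. Convexity gives $E_j\le E_{j-1}$ and
$$2\tau_jE_j\le\|x_{j-1}-x^*\|^2-\|x_j-x^*\|^2 ,$$
so $\sum\tau_jE_j\le\frac12\|x^*\|^2$.

Let $\bar x(t)$ be the piecewise linear interpolant. We estimate its error as in (Nochetto, Savaré, & Verdi, 2000). During step $j$, the tangent inequalities for $E$ at $x$ and at $x_j$ give
$$\frac d{dt}\,\frac12\|\bar x-x\|^2\le E(\bar x)-E_j-\langle\nabla E(x_j),\bar x-x_j\rangle\le E_{j-1}-E_j .$$
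Summation by parts yields, for all $t$,
$$\tfrac12\|\bar x-x\|^2\le\tau_1E_0+\gamma\sum\tau_jE_j\le\gamma\|x^*\|^2 .$$

The error bound for linear inequalities (Hoffman, 1952) gives $E(x)\ge\kappa\,\mathrm{dist}(x,Z)^2$, with $\log(1/\kappa)$ polynomially bounded for rational data. By convexity, the derivative of $\mathrm{dist}(x,Z)^2$ is at most $-2E(x)$. Together with (4), this gives
$$\|x(t)-\tilde x\|\le2\,\mathrm{dist}(x(t),Z)\le2e^{-\kappa t}\|x^*\| .$$
Take $\gamma=\varepsilon^2/32$, and recall that $\|x^*\|\le\|\tilde x\|$. The steps grow geometrically, so polynomially many suffice. Each step is a nonexpansive map, so the iterates may be rounded to polynomially many bits. ∎

Our lower bounds are worst-case statements about the continuous equation with exactly zero initial weights. The examples have exponentially different lengths, and the construction breaks a tie by an exponentially small amount. We do not prove that the problem in Theorem 2(b) belongs to PSPACE. We also leave open the thresholds for sigmoids such as arctan, which violate (3).

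### 4.1 Comparison With Earlier Work

The closest work on the learned vector is (Vardi & Shamir, 2021). For a single neuron with the square loss, those authors use the analogue of (4) to show that the learned vector has at most twice the least possible norm. Theorem 1(a) is an angular form of their observation. They also prove that, for a ReLU neuron, no nontrivial data-independent regularizer describes the limit exactly. Related impossibility results for specially constructed convex problems appear in (Dauber, Feder, Koren, & Livni, 2020). Theorem 1(b) is conditional on P ≠ PSPACE, but it excludes every efficient description, data-dependent or not, and it identifies the best approximation.

The closest complexity result is (Chatziafratis, Roughgarden, & Wang, 2019), where online gradient descent is shown to simulate polynomial-space computations in simple learning problems. That result concerns the detailed evolution of the iterates for a prescribed sequence of examples. Here all examples act at once, only the limit is observed, and hardness persists up to the constant error at which an efficient algorithm takes over.

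Three devices in Section 5 have precedents. Evaluating a quantified formula by a differential equation with little feedback is the method of (Kawamura, 2010), which builds on (Ko, 1983). Widely separated scales are used to make a Lyapunov system compute in (Šíma & Orponen, 2003). Turning a vector through a right angle by many short projections is a step in (Hundal, 2004).

## 5 Proof of Theorem 3

We first evaluate formulas using running maxima. We then analyze the switch described in Section 2, and finally realize both by one set of examples.

### 5.1 Computing With Running Maxima

A *circuit* has inputs $y_0,y_1$ and gates $y_2,\dots,y_N$. Gate $j$ is specified by two homogeneous rational linear forms $\ell_j,\ell_j'$ in $y_0,\dots,y_{j-1}$, which may coincide. For continuous input signals, the gates take the values
$$y_j(t)=\max_{0\le s\le t}\ \max\{0,\ \ell_j(y(s)),\ \ell'_j(y(s))\}. \tag{6}$$
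An input is *standard* if both signals are nondecreasing, $y_1$ first rises from $0$ to $1$ while $y_0=0$, and then $y_0$ rises to $1$ while $y_1=1$. The final values of the gates do not depend on the speed of a standard input.

**Lemma 5.1** From a formula $G$ one can construct in polynomial time a circuit whose last gate, on a standard input, has final value $1$ if $G$ is true and $0$ otherwise.

*Proof.* We may assume that $G=\forall\chi_p\exists\chi_{p-1}\cdots\forall\chi_2\exists\chi_1\,\Phi(\chi)$, with $p$ even and $\Phi$ free of quantifiers. Consider the complete binary tree of depth $p$ whose $i$th leaf carries the value of $\Phi$ at the binary digits of $i-1$, with $\chi_1$ least significant. Declare an inner node true when both its children are false. The root then carries the truth value of $G$.

While $y_0=0$, the inner maximum in (6) is a nonnegative multiple of $y_1$, so it is largest at the end of this phase. We may therefore ignore the phase and put $y_1=1$, $y_0=2^{-p}t$, with $0\le t\le2^p$.

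Call a function of $t$ *available* if it is a linear form in the signals constructed so far. Constants and $t$ are available. If $f$ is available and has Lipschitz constant at most $\Lambda$, then
$$f_++\Lambda t=\max\{f+\Lambda t,\Lambda t\}$$
is nonnegative and nondecreasing. So one new gate makes $f_+$ available, and we can form maxima and minima of available functions. If $f\ge0$ and $\kappa\ge0$, a gate with the form $f+\kappa t$ makes available
$$D_\kappa f(t):=\max_{s\le t}\,\big(f(s)-\kappa(t-s)\big).$$

The functions $\Delta_j(t):=\mathrm{dist}(t,2^j\mathbb Z)$ are obtained from
$$\Delta_p=\min\{t,2^p-t\},\qquad \Delta_j=\min\{\Delta_{j+1},2^j-\Delta_{j+1}\}.$$
Then $\Pi_j:=(1-4\Delta_j)_+-(1-4t)_+$ consists of triangular pulses of height $1$ and half-width $1/4$, centered at the positive multiples of $2^j$. We assign the pulse at $i2^j$ to the $i$th node of height $j$.

Starting from $r_p:=t-1$, define
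$$\chi_j:=\min\{1,(2r_j-2^j+\tfrac32)_+\},\qquad r_{j-1}:=r_j-2^{j-1}\chi_j .$$
For $|t-i|\le1/4$, with $i=1,\dots,2^p$, these are exactly the binary digits of $i-1$. Evaluate $\Phi$ on them using $\min$, $\max$ and $a\mapsto1-a$, and put
$$f_0:=\min\{\Pi_0,\Phi(\chi)\},\qquad f_{j+1}:=(\Pi_{j+1}-6D_{\kappa_j}f_j)_+,\qquad\kappa_j:=\tfrac23\,2^{-j}.$$

We claim that $f_j$ consists of exactly the pulses of the true nodes of height $j$. This holds for $j=0$. Suppose it holds for $j$, and consider a node of height $j+1$ with pulse at $t_0$. Its children have pulses at $t_0-2^j$ and $t_0$. For $|t-t_0|\le1/4$ there are three cases.

- If the second child is true, then $D_{\kappa_j}f_j\ge f_j=\Pi_{j+1}$, so $f_{j+1}=0$.
- If the first child is true, then $D_{\kappa_j}f_j\ge1-\kappa_j(2^j+\frac14)\ge\frac16$, so again $f_{j+1}=0$.
- If both are false, earlier pulses contribute at most $1-\kappa_j(2^{j+1}-\frac12)\le0$. Then $D_{\kappa_j}f_j=0$ and $f_{j+1}=\Pi_{j+1}$.

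This proves the claim. The last gate is the running maximum of $f_p$.

We have used polynomially many operations, with constants of polynomial length. Lipschitz bounds can be computed along the way, and they and all coefficients have polynomial length. ∎

### 5.2 A Switch

Put $\psi_0:=0$. We choose angles $0<\psi_1<\dots<\psi_K<\pi/2$ with rational sines and cosines, and write $\rho_l:=\prod_{i=1}^l\cos(\psi_i-\psi_{i-1})$. We require that
$$\sin(\psi_l-\psi_{l-1})<\sin\psi_1\cos\psi_K\qquad(2\le l\le K), \tag{7}$$
and that $\rho_K(-\cos\psi_K,\sin\psi_K)$ be within $\eta/8$ of $(0,1)$. To achieve this, fix the first angle near $0$ and the last near $\pi/2$, and subdivide the interval between them finely. In $\mathbb R^{k+1}$, define the unit vectors
$$q_{j,l}:=\sin\psi_l\,e_0+\cos\psi_l\,e_j\qquad(1\le j\le k,\ 1\le l\le K).$$

**Lemma 5.2** There is an $R_0$, depending only on $g$, $k$, $\eta$ and the angles, with the following property. Let $R\ge R_0$, $\tau>0$ and $J\in\{1,\dots,k\}$. Let $d(t)$ be continuous, with $\|d(t)\|\le2/R$, and let $Y$ solve
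$$\dot Y=\tau\sum_{j,l}g\big(R\langle q_{j,l},Y+d\rangle\big)\,q_{j,l}\qquad(t\ge T). \tag{8}$$
Assume that $\|Y(T)+e_0\|\le1/R$ and that
$$Y_J(T)-Y_j(T)+d_J(t)-d_j(t)\ge e^{-\sqrt R} \tag{9}$$
for all $t\ge T$ and all $j\ne0,J$. Then $\|Y(t)-e_J\|\le\eta/2$ for all large $t$.

*Proof.* A term of (8) is nonzero only if $\langle q,Y\rangle<3/R$. The point $z:=e_J+(\eta/8)e_0$ satisfies $\langle q,z\rangle>3/R$ for every $q$, once $R$ is large. Hence $\|Y-z\|$ is nonincreasing. Put
$$P_l:=\rho_l(-\cos\psi_l\,e_0+\sin\psi_l\,e_J),\qquad 0\le l\le K.$$
It suffices to show that $Y$ passes within $\eta/8$ of $P_K$. It is then within $3\eta/8$ of $z$, and stays within $\eta/2$ of $e_J$.

Suppose that this fails for a sequence of systems with $R\to\infty$ and the same $J$. We show that a subsequence of the paths converges to a path that traverses the polygon $P_0P_1\cdots P_K$, which is a contradiction.

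*The limiting path.* Stop each solution at the first time, if any, when all terms of (8) vanish. Change the time variable by $ds=\tau\sum g\,dt$, with $s=0$ at time $T$. Then
$$Y'=\sum\pi_{j,l}\,q_{j,l},$$
where $\pi$ is the probability vector proportional to the values of $g$. Since $Y$ is bounded and $Y_0'\ge\sin\psi_1$, the final values $S_R$ of $s$ are bounded.

At $s=S_R$ we have $\langle q,Y\rangle\ge-2/R$ for every $q$. This is clear if the solution was stopped. If it was not, a violation would keep one value of $g$ bounded away from zero for all large $t$, making $S_R$ infinite.

Extend the paths by constants. By the Arzelà–Ascoli theorem, along a subsequence $S_R\to S$ and $Y\to\bar Y$ uniformly, where
$$\bar Y(0)=P_0,\qquad\langle q,\bar Y(S)\rangle\ge0\ \text{ for every } q. \tag{10}$$

Call $q$ *idle* at a point $P$ if $\langle q,P\rangle>0$, or if $\langle q,P\rangle<\langle q',P\rangle<0$ for another of the vectors $q'$. This is an open condition on $P$. In the first case the weight $\pi$ of $q$ is zero near $P$, for large $R$. In the second it tends to zero uniformly near $P$, by (3). Consequently, while $s<S$ and $\bar Y$ is near $P$, the derivative $\bar Y'$ lies almost everywhere in the convex hull of the vectors that are not idle at $P$.

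*The polygon.* The difference $P_l-P_{l-1}$ is a positive multiple of $q_{J,l}$, and
$$\langle q_{J,i},P_l\rangle=\rho_l\sin(\psi_l-\psi_i),\qquad\langle q_{j,i},P_l\rangle=-\rho_l\sin\psi_i\cos\psi_l\quad(j\ne J).$$
The second expression is negative, so by (10) the path $\bar Y$ cannot end on the polygon. These formulas and (7) show that at $P_l$, for $1\le l<K$, all vectors except $q_{J,l}$ and $q_{J,l+1}$ are idle. Interpolating between endpoints, they also show that on the open segment $P_{l-1}P_l$, for $1\le l\le K$, all except $q_{J,l}$ are idle.

Thus, once $\bar Y$ is on an open segment, it follows that segment to its end. Near a vertex $P_l$ with $1\le l<K$, its velocity is a convex combination of $q_{J,l}$ and $q_{J,l+1}$. Both have positive inner product with $q_{J,l}$, so $\langle q_{J,l},\bar Y\rangle$ becomes positive at once. Then $q_{J,l}$ is idle, and $\bar Y$ enters the next segment.

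*The initial tie.* It remains to show that $\bar Y$ enters the first segment. Let $a_{j,l}$ denote the arguments of $g$ in (8). There is an $s_0>0$ such that, for large $R$ and $s\le s_0$, all $a_{j,l}$ are below $-1/c$ and $a_{j,1}\ge a_{j,l}$. For $j\ne0,J$, put
$$H_j(s):=(Y_J-Y_j)(s)-(Y_J-Y_j)(0)+e^{-\sqrt R}.$$
By (9), $a_{J,l}-a_{j,l}\ge RH_j\cos\psi_l$. Also
$$H_j'=\sum_l\cos\psi_l\,(\pi_{J,l}-\pi_{j,l}).$$
By (3), every term is nonnegative while $H_j>0$. So all the $H_j$ remain positive on $[0,s_0]$. It follows that $a_{J,1}$ is the largest argument, and $\pi_{J,1}\ge1/(kK)$. Using (3) again,
$$H_j'\ge\frac{\cos\psi_1}{kK}\big(1-e^{-cRH_j\cos\psi_1}\big)\ge\kappa\min\{1,RH_j\},$$
with $\kappa>0$ independent of $R$. Since $H_j(0)=e^{-\sqrt R}$, the function $H_j$ reaches $1/R$ by $s=1/(\kappa\sqrt R)$, and then grows at rate at least $\kappa$.

In the limit, $\bar Y_J-\bar Y_j\ge\kappa s$ on $[0,s_0]$. For small $s>0$ all vectors except $q_{J,1}$ are therefore idle at $\bar Y(s)$, and $\bar Y$ enters the first segment. ∎

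### 5.3 The Training Data

Apply Lemma 5.1 to $G_1,\dots,G_k$, using common inputs. This gives one circuit $y_0,\dots,y_N$, with output gates $o_1,\dots,o_k$. Let $A\ge1$ bound the sum of the absolute values of the coefficients of each of its forms.

Take an integer $L$, polynomially bounded in the input length, with $(2A)^N\le2^L$. We also take $L$ larger than a constant that depends only on $g$, $k$, $\eta$ and the angles. All numerical inequalities below are understood for such $L$. Set
$$\delta:=2^{-2L},\quad W:=2^{5L},\quad R:=L^8,\quad\sigma:=2^{L^3},\quad\mu:=R^2\sigma,\quad\xi:=\mu^{-3},\quad T:=\sigma^2 .$$

We use variables $X=(X_0,\dots,X_k)$, $u$, and $y_0,\dots,y_N$. Each weight is a variable multiplied by a *scale*:
$$x=(\mu X,\ \sigma u,\ \mu_0y_0,\dots,\mu_Ny_N),\qquad\mu_j:=W^{N-j}.$$
An example $v$ is specified by writing $a=\langle v,x\rangle$ as a linear form in the variables. The bias coordinate is added in Step 4. For a variable $\zeta$ with scale $\mu_\zeta$, equation (1) reads
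$$\mu_\zeta^2\,\dot\zeta=\sum_a g(a)\,\frac{\partial a}{\partial\zeta}. \tag{11}$$
Write $o:=\sum_{j=1}^ko_je_j$. The examples are:

- (i) $y_0$ and $y_1$;
- (ii) $(y_j-\ell_j(y))/\delta$ and $(y_j-\ell_j'(y))/\delta$, for $2\le j\le N$;
- (iii) $u$, repeated $R^3$ times;
- (iv) $R\langle q_{j,l},\,X-ue_0+\xi o\rangle$, for all $j,l$.

They can be written down in polynomial time.

To check the margin, rescale each example by a positive factor. Those in (i) and (iii) become coordinate vectors. Those in (ii) become coordinate vectors up to an error of $\ell^1$ norm at most $A/W$. Those in (iv) have $R^{-2}q_{j,l}$ in the $X$ coordinates, $-\sin\psi_l$ in the $u$ coordinate, and one further entry in $[0,\xi\sigma]$. All have norm at most $2$.

Give the $X_0$ weight the value $2R^2$, the other $X$ weights the value $0$, and all remaining weights the value $1$. This vector has norm at most $3R^2$, and its inner product with each rescaled example is at least $\min\{\frac12,\sin\psi_1\}$. So the examples are separable, with normalized margin at least a constant times $R^{-2}$.

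*Step 1: the variable $u$.* The examples (iv) contribute between $-kKR$ and $0$ to $\sigma^2\dot u$. Hence $0\le u\le1$ at all times, and (2) gives
$$\sigma^2\dot u\ge cR^3(1-u)-kKR .$$
Therefore
$$0\le1-u\le e^{-cR^3}+\frac{kK}{cR^2}\le\frac1R\qquad(t\ge T). \tag{12}$$

*Step 2: the circuit.* Let $\lambda_j(t)$ be the part of $y_j(t)$ obtained by integrating, in (11), only its own examples. These are the example $y_j$ if $j\le1$, and the two examples of gate $j$ otherwise. Thus $\lambda_j(0)=0$ and $0\le\dot\lambda_j\le2/(\delta\mu_j^2)$. We claim that, for all $t$ and $j$,
$$|y_j-\lambda_j|\le\frac{\delta}{4A}. \tag{13}$$
By continuity, it suffices to show that if (13) holds on $[0,t_1]$, then it holds there with half the bound. We work on such an interval.

Let $\ell$ be a form of gate $j$. By (13), the corresponding example differs from $(\lambda_j-\ell(\lambda))/\delta$ by at most $1/2$. At any time when $\lambda_j=\ell(\lambda)$, inequality (2) therefore gives
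$$\dot\lambda_j\ge\frac{c}{2\delta\mu_j^2}>\frac{2A}{\delta W^2\mu_j^2}\ge\frac d{dt}\ell(\lambda).$$
So $\lambda_j\ge\ell(\lambda)$ throughout. On the other hand, $\lambda_j$ increases only when $\lambda_j<\ell(\lambda)+2\delta$ for one of its two forms. Hence
$$0\le\lambda_j(t)-\max_{s\le t}\max\{0,\ell_j(\lambda(s)),\ell_j'(\lambda(s))\}\le2\delta. \tag{14}$$

For $i=0,1$ we have $\mu_i^2\dot\lambda_i=g(y_i)$. This is zero when $\lambda_i\ge1+\delta$, and at least $c\delta$ when $\lambda_i\le1-2\delta$. So $\lambda_i\le1+\delta$ always, and $\lambda_i\ge1-2\delta$ from time $T_i:=\mu_i^2/(c\delta)$ on. Note that $T_1\le T_0\le T$. Up to time $T_1$ we have $\lambda_0\le T_1/\mu_0^2\le\delta$. It follows that the signals
$$\hat y_i:=\min\Big\{1,\frac{(\lambda_i-\delta)_+}{1-3\delta}\Big\},\qquad i=0,1,$$
form an initial part of a standard input, which is complete by time $T$. They satisfy $|\hat y_i-\lambda_i|\le2\delta$.

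Let $\hat y_j$ be the exact values (6) of the gates on this input. Induction on $j$, using (14), gives
$$0\le\hat y_j\le A^j,\qquad|\lambda_j-\hat y_j|\le2\delta(2A)^j\le2^{1-L}. \tag{15}$$
In particular $\lambda_j\le2^L$, and $\|\xi o\|\le1/R$.

We can now bound the two remaining contributions to $y_j$. The examples of later gates contribute at most
$$A\sum_{i>j}\frac{\mu_i^2}{\mu_j^2}\,\lambda_i\le\frac{AN2^L}{W^2}\le\frac\delta{16A}.$$
The examples (iv) act on no circuit variables other than the outputs. Their term in (11) for $o_j$ is exactly $\xi\mu^2\dot X_j$. Since $u\le1$, such an example exerts a force only when
$$\langle q_{j,l},X\rangle<\sin\psi_l+2/R<\langle q_{j,l},2e_0\rangle .$$
So $\|X-2e_0\|$ is nonincreasing, and $|X_j|\le2$ for $j\ge1$. All scales are at least $1$, so the contribution to $o_j$ is at most $2\xi\mu^2=2/\mu\le\delta/(16A)$.

This gives half the bound in (13), and so (13) and (15) hold for all time. The exact outputs are nondecreasing, and Lemma 5.1 gives their final values. Hence, for $j\ne J$,
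$$|o_J-o_j|\le2\ \text{ for all } t,\qquad o_J-o_j\ge\tfrac12\ \text{ for } t\ge T. \tag{16}$$

*Step 3: the switch.* Put $Y:=X-e_0$ and $d:=(1-u)e_0+\xi o$. Then $Y$ satisfies (8) with $\tau=R/\mu^2$. By (12), $\|d\|\le2/R$ for $t\ge T$. Also
$$\|X(T)\|\le kKRT/\mu^2=kK/R^3\le1/R .$$

Let $C$ be a Lipschitz constant for $g$, and fix $j\ne0,J$. Subtracting the equations for $X_J$ and $X_j$, and using (16), we find
$$|\dot X_J-\dot X_j|\le\frac{CKR^2}{\mu^2}\,\big(|X_J-X_j|+2\xi\big).$$
Gronwall's inequality gives
$$|X_J(T)-X_j(T)|\le2\xi\big(e^{CK/R^2}-1\big)\le\xi/4 .$$
By (16), the left side of (9) is therefore at least
$$\xi/4=\tfrac14R^{-6}2^{-3L^3}\ge e^{-L^4}=e^{-\sqrt R}.$$

Lemma 5.2 now shows that the limit of $X$ is within $\eta/2$ of $e_0+e_J$. The $u$ weight is at most $\mu/R^2$, and each of the $N+1$ circuit weights is at most $W^N2^{L+1}$ in absolute value. Together these have norm less than $\eta\mu/2$. So the limit of $x/\mu$ is within $\eta$ of $e_0+e_J$.

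*Step 4: labels and bias.* For each example $v$ above, take the point $\mu v$ with label $+1$ and the point $-\mu v$ with label $-1$. The signed vectors are $(\mu v,1)$ and $(\mu v,-1)$. Their forces on the bias cancel when the bias is zero, so the solution of (1) for these data is
$$\big(x(2\mu^2t)/\mu,\ 0\big).$$
Its limit is within $\eta$ of $e_0+e_J$. Finally, $\|\mu v\|\ge1$ for every example, so the extra coordinate reduces the normalized margin by at most a factor $\sqrt2$. ∎
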